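# Exact Optimality of Strongly Absolutely Expedient Learning Algorithms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Strongly absolutely expedient learning algorithms with constant step length are studied in stationary environments with binary outcomes and distinct success probabilities. Every such algorithm of the inaction-penalty type is shown to be optimal, and not merely ε-optimal, when its step length is small enough. The largest step length at which this whole class is optimal is found exactly for every environment. Under regularity assumptions on the updating functions, necessary and sufficient conditions for optimality are also derived for reward-penalty algorithms.

## 1. INTRODUCTION

A variable structure learning automaton keeps only a probability vector over its actions and revises it after each trial. One would like it to be *optimal*, that is, to end on the best action with probability one. The linear reward-inaction algorithm fails to do so at every constant step length [4]. The classical theory [5] was therefore built around ε-optimality, in which the probability of error tends to zero with the step length. Our concern in this paper is with when that probability is exactly zero.

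We consider the strongly absolutely expedient algorithms of Meybodi and Lakshmivarahan [1]. They proved this class ε-optimal and emphasized that it treats success and failure alike. We show that the symmetry ends at ε-optimality. *Every* member that learns from failures alone is optimal once its step length is below an explicit bound. No regularity beyond that of [1] is needed, and the best bound valid for the whole class is determined for each environment. For members that also learn from successes, we characterize optimality under regularity assumptions. One consequence is that the penalty half of the example given in [1] is optimal in every environment, while the full example, with three or more actions, is not.

Absolute expediency is due to Lakshmivarahan and Thathachar [2], and was characterized for wider classes by Aso and Kimura [3] and by Börgers, Morales, and Sarin [6]. Lamberton, Pagès, and Tarrès [7] studied when decreasing step lengths make the linear two-action algorithm optimal.

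Optimality without a decreasing schedule is known for several particular algorithms. Mei et al. [11] proved it for the softmax gradient algorithm; see Lattimore [12] for regret bounds. Chung et al. [10] observed that the choice of baseline can decide whether a policy gradient method commits to a wrong action. The closest work is that of Denisov and Walton [8]. They proved optimality and logarithmic regret for one reward-driven algorithm with a small step, and optimality in all environments when the rate decreases with the action probability. Their Lyapunov function, the reciprocal of the probability of the best action, is used in our Corollary 1, and their decreasing rate is the mechanism behind the sufficiency part of Theorem 2. What is new here is a theorem for an entire class, its exact threshold, and the necessary conditions.

Section 2 describes the algorithms and the problem, and Section 3 gives three propositions on absorption. Inaction-penalty algorithms are treated in Section 4 and reward-penalty algorithms in Section 5. Examples follow in Section 6.

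## 2. LEARNING ALGORITHM AND STATEMENT OF PROBLEM

One of $M\ge2$ coins is tossed at each time $k=0,1,\ldots$, coin $i$ being chosen with probability $p_i(k)$. It yields success with probability $d_i$ and failure with probability $c_i=1-d_i$, independently of the past. The environment $D=(d_1,\ldots,d_M)$ is *admissible* if the $d_i$ are distinct and lie in $(0,1)$. Once $D$ is given, we number the coins so that

$$d_1>d_2>\cdots>d_M .$$

Let $S_M$ be the unit simplex, $V_M=\{e_1,\ldots,e_M\}$ its set of vertices, and $\eta(k)=\sum_i p_i(k)d_i$. If coin $i$ is tossed in state $p$, the next state $p'$ is

$$\begin{aligned}
p_i'&=p_i+\theta f_i^i(p), & p_l'&=p_l-\theta f_l^i(p)\quad(l\ne i) &&\text{after success},\\
p_i'&=p_i-\theta g_i^i(p), & p_l'&=p_l+\theta g_l^i(p)\quad(l\ne i) &&\text{after failure}.
\end{aligned}\tag{1}$$

Here $0<\theta<1$ is the step length. The functions $f^i_l,g^i_l$ are continuous and nonnegative on $S_M$, with $f_i^i=\sum_{l\ne i}f_l^i$ and $g_i^i=\sum_{l\ne i}g_l^i$.

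It is convenient to work with the *flows*

$$F_{il}=p_if_l^i,\qquad G_{il}=p_ig_l^i,\qquad H_{il}=F_{il}+G_{il}\qquad(l\ne i),$$

with diagonal entries zero. Write $F_i,G_i,H_i$ for their sums over $l$, and put $\Phi=\sum_iH_i$. We assume throughout that, for all $i$ and $l\neq i$,

$$f_l^i\le p_l,\qquad g_i^i\le p_i, \tag{C}$$

$$\sum_lF_{li}=F_i,\qquad \sum_lG_{li}=G_i, \tag{S}$$

$$\Phi(p)>0\quad\text{for }p\notin V_M. \tag{A}$$

These are the consistency, strong absolute expediency, and absorption conditions of [1], written in terms of flows. The algorithm is of the *inaction-penalty* type if $F\equiv0$.

REMARK 1. By (C), $G_i\le p_i^2$. By (S), the same bound holds for the flow into $i$. Hence

$$G_{il}\le\min(p_i^2,p_l^2)\le p_ip_l. \tag{2}$$

The reward flows need only satisfy $F_{il}\le p_ip_l$. Thus a failure can never change a probability by more than the fraction $\theta$ of itself, whereas a success can multiply a small probability by an arbitrarily large factor. Note also that positive coordinates stay positive, since $p_i'\ge(1-\theta)p_i$, and zero coordinates stay zero.

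DEFINITION 1. An algorithm is *optimal in $D$ at step length $\theta$* if $\lim_k E[\eta(k)]=d_1$ for every initial state with $p_1(0)>0$.

STATEMENT OF PROBLEM. We seek necessary and sufficient conditions for optimality of the algorithm (1).

## 3. ABSORPTION AT THE VERTICES

For a function $\varphi$ of the state, let $\Delta\varphi(p)=E[\varphi(p')-\varphi(p)\mid p]$. Direct computation using (S) gives

$$\Delta p_i=\theta\sum_lH_{li}(d_i-d_l). \tag{3}$$

The convergence asserted next is Corollary 1 of [1]. We include a proof because the other two assertions are needed as well.

PROPOSITION 1. *Each sum $p_1+\cdots+p_m$ is a submartingale, $\sum_kE[\Phi(p(k))]<\infty$, and $p(k)$ converges to a vertex with probability one.*

*Proof.* By (3) and (S),

$$\Delta(p_1+\cdots+p_m)=\theta\sum_{i\le m<l}(H_{il}d_i-H_{li}d_l).$$

By (S), the total flow out of $\{1,\ldots,m\}$ equals the total flow into it, so this expression is nonnegative. These bounded submartingales converge, and hence so does $p(k)$. Similarly,

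$$\Delta\eta=\frac\theta2\sum_{i,l}H_{li}(d_i-d_l)^2\ge\frac\theta2\,\Phi\min_{i\ne l}(d_i-d_l)^2 .$$

Since $\eta$ is bounded, the series converges. Thus $\Phi$ vanishes at the limit, which is a vertex by (A). ∎

Let $\Gamma_j(p)$ be the probability of convergence to $e_j$ from $p$. Optimality means that $\Gamma_j(p)=0$ for all $j\ge2$ whenever $p_1>0$.

PROPOSITION 2. *Let $x=p_1+\cdots+p_m$ and $j>m$. Suppose that for some constant $C$,*

$$\Delta\log x\ge-C\Phi$$

*at all states with $x>0$ in a neighborhood $N$ of $e_j$. Then $\Gamma_j(p)=0$ whenever $x>0$.*

*Proof.* Fix $n$, and let $\tau$ be the first time $k\ge n$ with $p(k)\notin N$. For $k\ge n$,

$$E[-\log x(k\wedge\tau)]\le E[-\log x(n)]+C\sum_tE[\Phi(p(t))]<\infty .$$

By Fatou's lemma, the event $\{\tau=\infty,\ x(k)\to0\}$ has probability zero. Convergence to $e_j$ implies this event for some $n$. ∎

PROPOSITION 3. *Let $N$ be a set of states whose closure contains no vertex other than $e_j$. Let $V\ge0$ be defined on the states reachable from $p(0)$, with $\Delta V\le0$ on $N$ and $V\ge1$ off $N$. If $V(p(0))<1$, then $\Gamma_j(p(0))>0$.*

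*Proof.* By the maximal inequality for nonnegative supermartingales, the process leaves $N$ with probability at most $V(p(0))$. If it stays, its limit is $e_j$ by Proposition 1. ∎

## 4. OPTIMALITY OF INACTION-PENALTY ALGORITHMS

Put $L_-=-\log(1-\theta)$ and $L_+=\log(1+\theta)$, and define

$$A(\theta)=\frac{L_-}{\theta},\qquad B(\theta)=\frac{L_-}{L_+}.$$

Both functions increase from $1$ to $\infty$ on $(0,1)$, and

$$A<B\le A^2,\qquad B\le\frac1{1-\theta}. \tag{4}$$

Indeed, $L_+<\theta$ gives $A<B$. The inequalities $L_\pm\ge2\theta/(2\pm\theta)$ give $L_-L_+\ge\theta^2$, which is $B\le A^2$. Finally, $L_+-(1-\theta)L_-$ vanishes at zero and has derivative $L_--\theta/(1+\theta)\ge0$.

Let $r_m=c_{m+1}/c_m$, and define the *critical step length*

$$\theta^*(D)=\min_{2\le j\le M}\max\left\{B^{-1}(r_1),\ldots,B^{-1}(r_{j-2}),\,A^{-1}(r_{j-1})\right\}. \tag{5}$$

We now state the main result.

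THEOREM 1. *Let $D$ be admissible. A necessary and sufficient condition for every inaction-penalty algorithm satisfying* (C), (S), *and* (A) *to be optimal in $D$ at step length $\theta$ is*

$$\theta\le\theta^*(D).$$

*In particular, $\theta\le1-c_1/c_2$ is sufficient for any number of coins. If $\theta>\theta^*(D)$, some such algorithm, depending on $D$ and $\theta$, fails with positive probability from an interior initial state.*

*Proof.* By (4), $\theta^*(D)\ge B^{-1}(r_1)\ge1-c_1/c_2$, so the second assertion follows from the first. Observe that $\theta>\theta^*(D)$ if and only if, for some $j\ge2$,

$$r_m<B(\theta)\ \text{ for all }m\le j-2,\qquad r_{j-1}<A(\theta). \tag{6}$$

*Sufficiency:* Let $x=p_1+\cdots+p_m>0$. For coins $i\le m<l$ of positive probability, put

$$u_i=\frac1{p_ix}\sum_{t>m}G_{it},\qquad v_l=\frac1{p_lx}\sum_{t\le m}G_{lt}.$$

A failure of coin $i$ multiplies $x$ by $1-\theta u_i$, and a failure of coin $l$ multiplies it by $1+\theta v_l$. By (S),

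$$\sum_{i\le m}p_iu_i=\sum_{l>m}p_lv_l. \tag{7}$$

Clearly $u_i\le p_i/x\le1$. The flow $\sum_{t\le m}G_{lt}$ is at most $p_l^2$. It is also at most $\sum_{t\le m}G_t\le x^2$. It is therefore at most $p_lx$, so $v_l\le1$. Concavity of the logarithm and (7) now give

$$\Delta\log x\ge\sum_{l>m}p_l\left[c_l\log(1+\theta v_l)-c_mL_-v_l\right]. \tag{8}$$

Since $\log(1+\theta v_l)\ge L_+v_l$, the $l$th term is nonnegative whenever $c_l/c_m\ge B$.

Suppose that (6) fails for every index, and fix $j\ge2$. If $r_m\ge B$ for some $m<j$, then (8) gives $\Delta\log x\ge0$ for that $m$. Proposition 2 excludes $e_j$.

Otherwise $r_m<B$ for all $m<j$. The failure of (6) at $j$ then gives $r_{j-1}\ge A$. If $j<M$, its failure at $j+1$ gives $r_j\ge A$. Take $m=j-1$ in (8). For $l>j$ we have $c_l/c_m\ge A^2\ge B$, so these terms are nonnegative.

For $l=j$, use $\log(1+\theta v)\ge\theta v-v^2/2$ and $\theta c_j\ge c_mL_-$. Writing $W=\sum_{t\le m}G_{jt}\le x^2$, we find that when $p_j\ge\frac12$ this term is at least

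$$-\frac{p_jv_j^2}{2}=-\frac{W^2}{2p_jx^2}\ge-W\ge-\Phi .$$

Proposition 2 again excludes $e_j$.

*Necessity:* Let $j$ satisfy (6). We first construct discontinuous flows that lead to $e_j$ with positive probability, and then make them continuous.

*Step 1: the flows.* Choose $0<\varepsilon<1$ with $(1+\varepsilon)^M\le2$ and $(1+\varepsilon)r_m<B$ for all $m\le j-2$. By differentiating at $s=0$, we find $s,\kappa\in(0,1)$ such that

$$c_m[(1-\theta)^s-1]+s\theta c_j\le-\kappa\qquad(m=j-1\text{ or }m>j), \tag{9}$$

$$c_m[(1-\theta)^s-1]+(1+\varepsilon)c_{m+1}[(1+\theta)^s-1]\le-3\kappa\qquad(m\le j-2). \tag{10}$$

Choose also $0<\gamma\le1$ with $B(\theta\gamma)\le r_{j-1}$.

Say that two coins *exchange at rate $h$* if both flows between them equal $h$ and all other flows vanish. Let $N$ be the set of interior states with $1-p_j<\varepsilon/4$. For $p\in N$, let $m$ be the smallest index that maximizes $(1+\varepsilon)^{-i}p_i$ over $i\ne j$. Then $p_i\le2p_m$ for all $i\ne j$, and $p_{m+1}\le(1+\varepsilon)p_m$ if $m\le j-2$. Define flows $G^\circ(p)$ as follows.

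(a) If $m=j-1$ or $m>j$, coins $m$ and $j$ exchange at rate $p_m^2$.

(b) If $m\le j-2$ and $p_{m+1}<p_m$, coins $m+1$ and $j$ exchange at rate $\gamma p_{m+1}^2$.

(c) If $m\le j-2$ and $p_{m+1}\ge p_m$, coins $m$ and $m+1$ exchange at rate $p_m^2$.

These flows are symmetric and nonzero, and satisfy $G_i^\circ\le p_i^2$.

*Step 2: convergence to $e_j$.* Divide time into rounds, and consider a round during which the state stays in $N$. In case (a), a round is one toss. Since $(1+t)^s\le1+st$, (9) gives

$$\Delta(p_m^s)\le-\kappa p_m^{1+s}. \tag{11}$$

For $m\le j-2$, a round consists of rule (b) for as long as it applies, followed by rule (c) until coin $m$ or $m+1$ fails.

Under (b), $\log p_{m+1}$ is a submartingale, by concavity and the choice of $\gamma$. If (b) lasted forever, $p_{m+1}$ would have a positive limit. Coin $m+1$ would then fail infinitely often, each failure multiplying $p_{m+1}$ by $1-\theta\gamma$, which is impossible. So (b) ends with probability one. Its increments are less than $2p_m^2<\varepsilon p_m$. Hence the index $m$ does not change, and (c) begins with $R=p_{m+1}/p_m\in[1,1+\varepsilon]$.

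Under (c), $p_m$ is finally multiplied by $1-\theta$ or by $1+\theta/R$, with probabilities proportional to $c_m$ and $Rc_{m+1}$. As $c_m+Rc_{m+1}\le3$, (10) shows that the round multiplies $p_m^s$ by at most $1-\kappa$ in expectation. It leaves $p_{m+1}$ at most three times the initial $p_m$, and changes no other coordinate except $p_j$.

Put $\lambda=\kappa/6$ and

$$V=\sum_{i\ne j}\lambda^ip_i^s .$$

In a round with $m\le j-2$, the expected change of $V$ is at most

$$(-\kappa\lambda^m+3\lambda^{m+1})p_m^s=-\tfrac12\kappa\lambda^mp_m^s .$$

We also have $\lambda^Mp_m^s\le V\le2Mp_m^s$. Together with (11), this shows that every round changes $V$ in expectation by at most $-\kappa'V^{1+1/s}$, for a constant $\kappa'>0$.

Throughout a round, all coordinates other than $p_j$ are at most $3(V/\lambda^M)^{1/s}$, where $V$ is the value at its start. Hence there is $v>0$ such that a round starting with $V<v$ stays in $N$.

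Start from an interior state with $V<v$. By the maximal inequality, with positive probability every round starts with $V<v$. On this event the values of $V^{1+1/s}$ at the starts of rounds are almost surely summable. Therefore $p(k)\to e_j$.

*Step 3: continuity.* By Egorov's theorem, there are numbers $\varepsilon_k\to0$ such that the event

$$\mathcal E=\{p(k)\in N\text{ and }\|p(k)-e_j\|\le\varepsilon_k\text{ for all }k\}$$

has positive probability. Let $Z$ be the set of states on the paths in $\mathcal E$. Only finitely many states are possible at each time, so $Z$ accumulates only at $e_j$.

Surround the points $z\in Z$ by disjoint closed balls in the interior of $S_M$, small enough that they too accumulate only at $e_j$. Let $\chi_z$ be a continuous function with values in $[0,1]$, equal to one at $z$ and zero outside its ball. Put $G^\flat_{il}=p_i^2p_l^2$ for $i\neq l$. Define $G=G^\flat$ outside the balls, and on the ball about $z$ define

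$$G(p)=\chi_z(p)\min_i(p_i/z_i)^2\,G^\circ(z)+(1-\chi_z(p))\,G^\flat(p).$$

These flows are symmetric, satisfy $G_i\le p_i^2$, and vanish only on $V_M$. The functions $g_l^i=G_{il}/p_i$ are continuous away from $e_j$. They are continuous at $e_j$ too, since $g_l^i\le\min(p_i,p_l)$ by (2).

We have thus obtained an inaction-penalty algorithm satisfying (C), (S), and (A). It agrees with $G^\circ$ on $Z$, so $\mathcal E$ keeps its probability and $\Gamma_j(p(0))>0$. ∎

REMARK 2. The inequality (8) uses neither stationarity nor the Markov property. Suppose that the penalty flows and the failure probabilities depend arbitrarily on the past, subject to (C), (S), and $c_l(k)\ge B(\theta)c_1(k)$ for all $l\ne1$. Then $\log p_1(k)$ is still a submartingale, and $\inf_kp_1(k)>0$ with probability one whenever $p_1(0)>0$.

A lower bound on the flow through the best coin turns optimality into a rate.

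COROLLARY 1. *Suppose that an inaction-penalty algorithm satisfies $G_1\ge\rho\,p_1^2(1-p_1)^2$ on $S_M$ for some $\rho>0$, and that*

$$\mu=\frac{c_2}{1+\theta}-\frac{c_1}{1-\theta}>0 .$$

*Let $p_1(0)>0$ and $w=1/p_1(0)-1$. Then the expected number of tosses of inferior coins among the first $n$ is at most*

$$1+\frac{w+\log(1+nw)}{\theta\mu\rho}.$$

*Proof.* Let $q=1-p_1$ and $Y=1/p_1-1$. Taking $m=1$ in (7) and using $u_1,v_l\le1$, we get

$$\Delta Y\le-\theta\mu G_1/p_1^2\le-\theta\mu\rho q^2 .$$

Put $t=1/n$ and $U=Y+\log(t+Y)$. Since $(1+Y)q=Y$, we have $1+1/(t+Y)\ge1/(t+q)$. By concavity,

$$\Delta U\le-\theta\mu\rho\,\frac{q^2}{t+q}\le-\theta\mu\rho\,(q-t).$$

Sum over $k<n$ and use $U\ge\log t$. ∎

The order $\log n$ cannot be improved by any inaction-penalty algorithm started in the interior. Indeed, $\Delta(1/p_2)\le\theta/(1-\theta)$, so Jensen's inequality gives $E[p_2(k)]\ge[1/p_2(0)+k\theta/(1-\theta)]^{-1}$.

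## 5. OPTIMALITY OF REWARD-PENALTY ALGORITHMS

We now allow reward flows, and ask first when one algorithm with one step length is optimal in all environments. Define the *relative step* of coin $i$ by

$$\sigma_i=H_i/p_i^2 .$$

For an inaction-penalty algorithm, $\sigma_i=g_i^i/p_i$ is the function $\gamma[i,\cdot]$ of [1].

THEOREM 2. *Suppose that each $\sigma_i$ extends continuously to $S_M$, and fix $0<\theta<1$. A necessary and sufficient condition for the algorithm to be optimal in every admissible environment is*

$$\sigma_i(e_j)=0\qquad\text{for all }i\ne j. \tag{12}$$

*If* (12) *fails, there is an admissible environment in which the algorithm fails with positive probability from an interior initial state.*

*Proof.* Let $K\ge1$ bound all the $\sigma_i$, and let $\xi=p_1'/p_1-1$. Since $H_{l1}\le\min(H_l,H_1)\le\sqrt{K\sigma_1}\,p_lp_1$, we have

$$|\xi|\le\theta\sqrt{K\sigma_1},\qquad E|\xi|\le2\theta\sigma_1p_1 .$$

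By (3),

$$\theta(d_1-d_2)\sigma_1p_1\le E\xi\le\theta(d_1-d_M)\sigma_1p_1 .$$

*Sufficiency:* Let $j\ge2$. Near $e_j$, $\sigma_1$ is small and $|\xi|\le\frac12$, so $\log(1+\xi)\ge\xi-\xi^2$. Hence, sufficiently near $e_j$,

$$\Delta\log p_1\ge\theta\sigma_1p_1\left[d_1-d_2-2\theta\sqrt{K\sigma_1}\right]\ge0 .$$

Proposition 2 applies.

*Necessity:* Number the coins so that $\bar\sigma=\sigma_1(e_2)>0$. Choose $d_1>\cdots>d_M$ in $[\frac14,\frac34]$ with $d_1-d_M\le\varepsilon$. The outcomes of tossing coin 1 alone give

$$E\xi^2\ge\frac{\theta^2p_1}{4}\cdot\frac{F_1^2+G_1^2}{p_1^4}\ge\frac{\theta^2\sigma_1^2p_1}{8}.$$

There is $\kappa>0$, depending only on $K$, such that $\sqrt{1+\xi}\le1+\xi/2-\kappa\xi^2$ on $[-1,K]$. Take $\varepsilon\le\kappa\theta\bar\sigma/8$. Then $\Delta\sqrt{p_1}\le0$ in a small neighborhood $N$ of $e_2$ on which $\sigma_1\ge\bar\sigma/2$.

By Proposition 1, $1-p_1-p_2$ is a supermartingale. The function $\sqrt{p_1}+(1-p_1-p_2)$ is continuous and vanishes only at $e_2$. A multiple of it therefore satisfies Proposition 3 for all interior initial states close enough to $e_2$. ∎

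For many reward-penalty algorithms, including the linear one, $\sigma_i$ is unbounded. We ask next when the ε-optimality theorem of [1] holds with $\varepsilon=0$.

DEFINITION 2. An algorithm is *optimal for small steps* if for every admissible $D$ there is $\theta_0>0$ such that it is optimal in $D$ at all $\theta<\theta_0$.

DEFINITION 3. An algorithm is *nondegenerate* if there is $\kappa>0$ such that $\Phi(p)\ge\kappa(1-p_j)^2$ near each vertex $e_j$.

Nondegeneracy says that the expected gain $\Delta\eta$ vanishes at most quadratically at the vertices.

THEOREM 3. *Suppose that the algorithm is nondegenerate and that each $f_i^i$ is twice continuously differentiable near the vertices. Necessary and sufficient conditions for it to be optimal for small steps are*

$$f_i^i(e_j)=0\qquad\text{for all }i\ne j, \tag{O.1}$$

$$\frac{d}{dy}f_i^i\big((1-y)e_j+ye_l\big)\Big|_{y=0}=0\qquad\text{for all distinct }i,j,l. \tag{O.2}$$

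*Necessity does not require nondegeneracy. If a condition fails, there is one admissible environment in which the algorithm fails at every sufficiently small $\theta$, from an initial state supported on at most three coins.*

*Proof.* Write $\alpha=f_1^1=F_1/p_1$.

*Sufficiency:* By Taylor's formula and nondegeneracy, there is a constant $K>0$ such that near each $e_j$ with $j\ge2$,

$$\alpha\le Kp_1+K\Phi. \tag{13}$$

Take $\theta$ so small that

$$c_2L_+\ge c_1L_-,\qquad d_1K^{-1}\log(1+\theta K)\ge d_2L_- .$$

By the computation leading to (8), failures contribute a nonnegative amount to $\Delta\log p_1$.

A success of coin $l\ne1$ multiplies $p_1$ by $1-\theta\beta_l$, where $\beta_l=F_{l1}/(p_lp_1)\le1$ and $\sum_lp_l\beta_l=\alpha$. By concavity, these successes contribute at least $-d_2L_-\alpha$. A success of coin 1 contributes

$$p_1d_1\log(1+\theta\alpha/p_1)\ge d_1K^{-1}\log(1+\theta K)\min(\alpha,Kp_1)\ge d_2L_-\min(\alpha,Kp_1).$$

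Using (13), we obtain $\Delta\log p_1\ge-d_2L_-K\Phi$ near $e_j$. Proposition 2 applies.

*Necessity:* Let $x=p_1$ and $\xi=x'/x-1$. Write $E^\circ$ for expectation restricted to the event that coin 1 is not tossed. This event has probability $1-x$.

Suppose first that (O.1) fails, say $\alpha(e_2)>0$. Take any $D$ ordered as in Section 2, and work on the edge joining $e_1$ and $e_2$. There

$$E^\circ\xi\le-\theta d_2\alpha+\theta x .$$

Let $V=\min(1,x/h)$. Bounding $V$ by one after a toss of coin 1, we find that for $0<x<h$,

$$\Delta V\le x+VE^\circ\xi\le V(2h-\theta d_2\alpha).$$

This is nonpositive when $h$ is small. Proposition 3 gives $\Gamma_2>0$.

Suppose next that (O.1) holds and (O.2) fails. Number the coins so that the derivative for $(i,j,l)=(1,2,3)$ is $a\ne0$. Since $f_1^1\ge0$, we have $a>0$. Work in the relative interior of the face spanned by $e_1,e_2,e_3$, put $y=p_3$, and let

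$$N=\{x<y^2,\ y<h\}.$$

By (O.1) and (2), there is $K\ge1$ such that for all small $h$,

$$\alpha\ge ay/2,\qquad H_3\le Ky^2\qquad\text{on }N.$$

Choose $D$ with $d_1,d_2,d_3\in[\frac14,\frac34]$ and $d_1-d_3\le\varepsilon=a/(64K)$. Let $\theta\le\min\{1/(2K),\,a/(1152K^2)\}$.

Put $\zeta=y'/y-1$. On $N$ we have $|\zeta|\le\theta K$. Moreover, $|\zeta|\le\theta$ when coin 1 is tossed, and $|\xi|\le\theta$ when it is not. From (2), (3), and (S),

$$E^\circ\xi\le-\theta ay/8+\theta y^2,\qquad E^\circ\zeta\ge-\theta\varepsilon Ky-\theta y^2,\qquad E^\circ|\zeta|\le2\theta Ky .$$

For $|\zeta|\le\frac12$ we have $(1+\zeta)^{-2}\le1-2\zeta+8\zeta^2$. Hence, when coin 1 is not tossed,

$$(1+\xi)(1+\zeta)^{-2}\le1+\xi-2\zeta+18\theta K|\zeta| .$$

Let $V_1=\min(1,x/y^2)$, so that $x=V_1y^2$ on $N$. Bounding $V_1$ by one after a toss of coin 1, we obtain

$$\Delta V_1\le V_1y\left[4y-\theta\left(\frac a8-2\varepsilon K-36\theta K^2\right)\right]\le V_1y\left[4h-\frac{\theta a}{16}\right].$$

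This is nonpositive if $h\le\theta a/64$.

On this face $y$ is a supermartingale, by Proposition 1. Thus $V=V_1+y/h$ satisfies Proposition 3 when $y(0)/h$ and $x(0)/y(0)^2$ are small, and $\Gamma_2>0$. ∎

## 6. EXAMPLES

EXAMPLE 1. The algorithm given as Example 1 in [1] has the flows

$$F_{il}=a_1p_ip_l(1-p_i)(1-p_l),\qquad G_{il}=a_2p_i^2p_l^2(1-p_i)(1-p_l),$$

with $0<a_1,a_2<1$. If the reward part is removed by setting $a_1=0$, then

$$\sigma_i=a_2(1-p_i)\sum_{l\ne i}p_l^2(1-p_l),$$

which vanishes at every vertex. By Theorem 2, this algorithm is optimal in every admissible environment at every $\theta\in(0,1)$.

If $a_1>0$ and $M\ge3$, the derivative in (O.2) equals $2a_1$. By Theorem 3, there is an environment in which the algorithm fails at every sufficiently small step length. Adding the reward part therefore destroys optimality.

EXAMPLE 2. For binary losses, the LB-Prod algorithm of Zimmert and Marinov [9], who bounded its adversarial regret, is the inaction-penalty algorithm with $G_{il}=p_i^2p_l^2/\sum_tp_t^2$. Theorem 1 applies to it, and so does Corollary 1 with $\rho=1/(M-1)$. Since $\sigma_i(e_j)=1$ for $i\neq j$, no single step length makes it optimal in all environments.

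Table 1 gives values of (5). The critical step length is not determined by the two best coins. A nearly tied pair of inferior coins lowers it when a chain of moderate ratios $r_m$ links that pair to the best coin, as in the third row. A large ratio breaks the chain, as in the fourth.

TABLE 1

| $(c_1,\ldots,c_M)$ | $\theta^*(D)$ |
|---|---|
| (0.2, 0.3) | 0.583 |
| (0.2, 0.3, 0.42) | 0.511 |
| (0.2, 0.3, 0.42, 0.43) | 0.389 |
| (0.2, 0.3, 0.6, 0.61) | 0.583 |

## 7. CONCLUSIONS

In every admissible environment, all strongly absolutely expedient inaction-penalty algorithms are optimal at step lengths up to the critical value (5), and this value cannot be increased. When the relative steps are continuous, an algorithm is optimal in all admissible environments exactly when they vanish at the vertices. For nondegenerate algorithms with smooth reward steps, optimality for small steps is decided by the values and first derivatives of those steps at the vertices. Degenerate reward-penalty algorithms whose relative steps are not continuous are not fully characterized here.
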